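# Two Packets per Source Are Order-Optimal for Timely Inference of Correlated Gauss–Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Age of Information (AoI) models of remote inference, the predictor usually sees only the latest packet of each source. We ask how many older packets it needs in order to compete with a predictor that sees the full history. We consider $M$ Gauss–Markov sources with arbitrary autoregressive coefficients in $[0,1]$ and an arbitrary positive definite noise covariance. They share $N$ reliable unit-delay channels under signal-agnostic scheduling, and the cost is the time-averaged squared error. With only the latest packets, the worst-case loss is a factor of exactly $\frac1M\sum_{j=1}^M\lceil j/N\rceil$. Our main result is that the two latest packets of each source, under a suitable randomized schedule, reduce this factor to an absolute constant. The constant we obtain is very large, but it does not depend on $M$, $N$, the dynamics, or the correlation. For one channel we determine the whole tradeoff up to constants: with $B$ older packets stored on average, the worst-case factor is $\Theta(1+M/(B+1))$. The schedule matters, since round robin on one channel can need $\Omega(M)$ latest packets per source to reach a constant factor.

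## I. Introduction

Sensor networks often track many correlated quantities over a few shared channels. The receiver must then infer the present state from packets of different ages. Shisher, Tripathi, Chiang, and Brinton [1] study this problem for predictors whose input is the latest packet of each source, together with its age. With this input, the inference error is a function of the AoI vector, and their scheduling policies are built on that function.

For independent Markov sources, discarding older packets costs nothing. For correlated sources it can cost something, because two packets of one source reveal noise that also drove the others [3]. A predictor with access to the full history avoids this loss, but its input grows without bound. This leads to the following question:

> ***How many packets must a predictor see to come within a constant factor of the best full-history system, however strongly the sources are correlated?***

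### A. Outline and Summary of Contributions

We answer this question for the Gauss–Markov model of [1, Example 1] with coefficients in $[0,1]$, under time-averaged quadratic loss.

- We find the exact worst-case cost of keeping only the latest packets. It is a factor of $(M/N+1)/2$ when $N$ divides $M$ (Theorem 1(a)).

- We design an *Anchor-and-Probe* policy (Algorithm 1) that stores at most the two latest packets of each source. On every instance, its error is within an absolute constant of the full-history optimum (Theorem 2). The error of this policy is still a function of at most $2M$ ages.

- For $N=1$ and an average budget of $B$ older packets, we show that the worst-case factor is $\Theta(1+M/(B+1))$ (Corollary 1).

- For $N=1$, we show that round robin with the $k$ latest packets per source can lose a factor $\Omega(M/k)$ (Theorem 1(c)). Thus the schedule has to be designed together with the buffer.

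Our constant is about $1.6\times10^{19}$ and has not been optimized. Theorem 2 is therefore a scaling law, and it gives no useful numerical guarantee at practical network sizes.

### B. Related Works

The optimality gap in [1] is measured against the best schedule for the latest-packet receiver, and it grows with a correlation parameter. Ramakanth, Tripathi, and Modiano [2] study correlated Wiener sources with a Kalman filter. They bound the error between two weighted sums of ages, with a ratio that depends on the covariance.

The closest work is by Li, Uysal, and Skoglund [3], which extends the two-source analysis of [4]. For Wiener sources, they prove that weighted-AoI minimization is optimal with one packet per source, and that it can be strictly suboptimal with full history. They also identify the mechanism that we use: levels hide the shared noise, while differences of packets expose it. Theorem 1(a) quantifies their separation. Their analysis covers the two extreme receivers, whereas our main results concern the buffers in between. Chakraborty and Sun [5] study finite buffers for non-Markovian sources, with each source estimated from its own buffer. We know of no earlier guarantee against the full-history optimum that uses a bounded number of packets per source and is uniform in both the correlation and the number of sources.

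Our proof uses several known ideas. Bounding an expected error covariance by concavity appears in Kalman filtering with intermittent observations [6] and in randomly pivoted Cholesky factorization [7]. Expected residual projections are compared with ridge resolvents in [8]. Our sampling rates are multiscale versions of ridge leverage scores [9], and we sum them by telescoping a log-determinant, as in [10]. The additional difficulty here is that the stored samples are dependent: a channel carries one packet per slot, and a new packet can evict an old one. Lemma 3 handles both constraints without logarithmic oversampling.

## II. System Model

Let $[M]=\{1,\dots,M\}$. The source vector $X_t=(X_{m,t})_{m\in[M]}$ evolves as
$$X_t=AX_{t-1}+W_t,\qquad A=\operatorname{diag}(a_1,\dots,a_M). \tag{1}$$

**Assumption 1.** Every $a_m$ lies in $[0,1]$. The vectors $W_t$ are i.i.d. $\mathcal N(0,Q)$ with $Q\succ0$. The initial state $X_0$ is centered Gaussian and independent of the noise. The sources with $a_m<1$ start in their joint stationary law, whose covariance is $\Sigma_{mn}=Q_{mn}/(1-a_ma_n)$.

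We write $Q_S$ and $\Sigma_S$ for principal submatrices.

### A. Communication Model

At most $N$ sources transmit in each slot, where $1\le N<M$. A source $m$ scheduled in slot $s$ sends the time-stamped value $X_{m,s}$. The packet arrives without error at time $s+1$, and its age at time $t$ is $t-s$.

### B. Inference Model

The receiver always stores the latest delivered packet of each source. At time $t$ it also stores $K(t)$ older packets in total. Discarded packets cannot be recovered. The prediction $\hat X_t$ is the conditional mean of $X_t$ given the stored packets and their time stamps. The receiver of [1] has $K(t)=0$.

**Remark 1.** The budget counts raw packets given to a predictor with no internal state, as in [1], [5]. A recursive Kalman filter summarizes every past packet, so we regard it as a full-history receiver.

## III. Problem Formulation

A policy $\pi$ decides which sources transmit and which older packets are kept. It may be randomized and may depend on $A$ and $Q$. It is *signal-agnostic*: its decisions are independent of the source processes. Its cost is
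$$V(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E_\pi\|X_t-\hat X_t\|^2 .$$

For $B\ge0$, let $V_B$ be the infimum of $V(\pi)$ subject to
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E_\pi K(t)\le B .$$
Let $V_\infty$ be the infimum without this constraint. No packet available at time $t$ depends on $W_t$, so
$$V_\infty\ge\operatorname{tr}Q. \tag{2}$$

For fixed $M$ and $N$, we study
$$R(B)=\sup V_B/V_\infty ,$$
where the supremum is over all instances satisfying Assumption 1.

## IV. The Cost of a Small Buffer

All our lower bounds come from one stationary family.

**Example 1.** For $0<\epsilon<1$, let $a_m=\sqrt{1-\epsilon^2}$ for every $m$, and let $Q=\mathbf 1\mathbf 1^\top+\epsilon I$. Each source is a common process plus a private offset. The offsets have variance $1/\epsilon$ and change slowly.

**Theorem 1.** *Under Assumption 1:*

*(a) For all $1\le N<M$, we have $R(0)=\frac1M\sum_{j=1}^M\lceil j/N\rceil$.*

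*(b) For $N=1$ and all $B\ge0$, we have $R(B)\ge \dfrac{M}{11(B+1)}$.*

*(c) Let $N=1$, and let $\pi_k$ be round robin with the $k$ latest packets of each source stored. In Example 1,*
$$\liminf_{\epsilon\to0}\frac{V(\pi_k)}{V_\infty}\ge\frac{M^2-1}{6kM}.$$

*Proof.* See Appendix A. ∎

Part (c) applies to Maximum Age First, and hence to every rule that ranks these identical sources by a common strictly increasing function of AoI.

An informal picture explains part (c) and suggests a remedy. View the time slots as a path of unit resistors, and merge two slots whenever they hold stored packets of the same source. In Example 1, inference errors behave like effective resistances in this graph. Round robin folds the path into a ring, where resistances remain large. Random packet times instead create shortcuts, as in a cycle with a random matching [11].

## V. Design of Scheduling Policy

### A. An Information-theoretic Lower Bound

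Throughout, $\nu$ ranges over the integer powers of two. For $S\subseteq[M]$, define
$$S[\nu]=\{m\in S:1-a_m\le\nu\},\qquad S(\nu)=S[\nu]\setminus S[\nu/2].$$
For $\kappa>0$, let
$$\Psi_\kappa(S)=\sum_\nu\nu\log\det\Big(I+\frac{\kappa}{\nu^2}Q_{S[\nu]}\Big),\qquad 
\Xi_\kappa(S)=\sum_\nu\nu\log\det\Big(I+\frac{\kappa}{2\nu}\Sigma_{S(\nu)}\Big).$$
Empty determinants equal one. The first sum measures information about increments at each time scale $1/\nu$. The second measures information about the levels of the sources that decorrelate at that scale.

We omit the argument when $S=[M]$. The series converge, and $\Psi_\kappa$ increases continuously from $0$ to $\infty$ with $\kappa$.

**Lemma 1.** *For every $\kappa>0$:*

*(a) $\Psi_{\kappa/4}\le\Psi_\kappa/2$ and $\Xi_\kappa\le2\Psi_\kappa$.*

*(b) $\Psi_\kappa\le82(\kappa V_\infty+N)$.*

*Proof.* See Appendix B. ∎

### B. Scheduling Policy

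Fix a storage parameter $\eta\in(0,1]$, and put $C_1=4\times10^6$. Choose $\bar\kappa$ such that
$$\Psi_{\bar\kappa}=\frac{\eta N}{144\,C_1}. \tag{3}$$

**Definition 1 (Information Index).** The index of source $m$ in a set $S\ni m$ is $h_m(S)=\Phi(S)-\Phi(S\setminus\{m\})$, where
$$\Phi(S)=C_1\sum_{j\ge0}2^j\big(\Psi_{\bar\kappa16^{-j}}(S)+\Xi_{\bar\kappa16^{-j}}(S)\big).$$

Each log-determinant above is a monotone submodular function of $S$, so $\Phi$ is too. Also $\Phi(\emptyset)=0$. By Lemma 1(a),
$$\Phi([M])\le3C_1\sum_{j\ge0}2^j4^{-j}\Psi_{\bar\kappa}=\eta N/24. \tag{4}$$

The policy sends periodic *anchors* and random *probes*. If $N\ge2$, it reserves $N'=\lfloor N/2\rfloor$ channels for probes and the others for anchors, and every slot is a *probe slot*. If $N=1$, then $N'=1$, the odd slots are probe slots, and anchors use the even slots.

---

**Algorithm 1: Anchor-and-Probe Policy**

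*Offline.* Start with $S=[M]$. For $\nu=\frac12,\frac14,\dots$, until $S$ is empty:

1. Record $S^\nu=S$.
2. Remove, one at a time, every $m\in S$ with $1-a_m>\nu/2$. Call these sources *unanchored*.
3. While some $m\in S$ has $h_m(S)>\eta\nu/8$, remove one such source. Call it *anchored*.
4. For each source removed in this round, set $\nu_m=\nu$ and $L_m=1/\nu$. Set $p_m=0$ if $\nu=\frac12$, and $p_m=h_m(S^\nu)$ otherwise.

*Online.*

5. Each anchored source $m$ sends an anchor every $L_m$ slots.
6. In each probe slot, each probe channel independently selects source $m$ with probability $p_m/N'$, and idles with the remaining probability. A source scheduled more than once in a slot sends one packet.
7. The receiver keeps the latest packet of source $m$. It keeps the second latest while that packet's age is at most $L_m$.

---

Call source $m$ *regular* if $\nu_m\le\frac14$.

**Lemma 2.** *The offline stage terminates, and the policy satisfies the channel constraint. Moreover,*
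$$\sum_mp_m\le\frac{\eta N}{24},\qquad p_mL_m\le\frac\eta4,\qquad \mathbb EK(t)\le\frac{\eta M}4 .$$
*If $m$ is regular, then every $n\in S^{\nu_m}$ has $L_n\ge L_m$ and $1-a_n\le1/L_m$.*

*Proof.* Submodularity gives $h_m(S)\ge h_m([M])>0$, so every source is eventually removed. For $\nu\le\frac14$, each $n\in S^\nu$ survived round $2\nu$. Hence $1-a_n\le\nu$ and $h_n(S^\nu)\le\eta\nu/4$. This proves the last assertion and the bound on $p_mL_m$.

Let $h_m^*$ be the index of $m$ at the moment of its removal. These indices telescope to $\Phi([M])$. Submodularity gives $p_m\le h_m^*$, so (4) bounds $\sum_mp_m$. Since $N'\ge N/3$, the probabilities in Step 6 sum to at most $1/8$.

An anchored source has $\nu_m<8h_m^*/\eta$. The anchor frequencies therefore sum to at most $N/3$, while the anchor capacity is at least $N/2$. The periods are powers of two, so assigning free residue classes in order of increasing period avoids collisions, as in pinwheel scheduling [12].

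Finally, the last $L_m$ slots contain at most one anchor of $m$. A second packet is thus stored only if these slots contain a probe of $m$. This has probability at most $p_mL_m$. ∎

### C. Performance Analysis

We compare the stored packets with a fictitious system that observes every regular source, in noise, in all its recent probe slots. The comparison rests on the following general lemma.

**Lemma 3.** *Consider finite sets of sources $m$ and cells $c$, with vectors $z_{m,c}$ in a Euclidean space and weights $w_{m,c}\ge0$. Let $(p_{m,c})$ be a nonnegative matrix whose row and column sums are at most $1/4$.*

*Each cell $c$ independently draws the label $\omega_c=m$ with probability $p_{m,c}$, and is otherwise blank. Source $m$ contributes $z_{m,c}$ if $c$ is the only cell labelled $m$. Let $\Pi$ be the projection onto the orthogonal complement of the contributed vectors.*

*Put $\Omega=\sum_{m,c}w_{m,c}z_{m,c}z_{m,c}^\top$. Suppose that for all $m$, $c$, and $\theta\in(0,1]$,*
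$$w_{m,c}\,\theta^3\,z_{m,c}^\top(I+\theta^4\Omega)^{-1}z_{m,c}\le p_{m,c}/160. \tag{5}$$
*Then*
$$\mathbb E\Pi\preceq(I+\Omega)^{-1},\qquad \mathbb E[\mathbf 1_{\omega_c=m}\Pi]\preceq\tfrac83p_{m,c}(I+\Omega)^{-1}.$$

*Proof.* See Appendix C. ∎

To apply the lemma, fix $t\ge\max_mL_m$. The linear span of the coordinates of $X_0,W_1,\dots,W_t$ is a Euclidean space under $\langle Y,Y'\rangle=\mathbb E[YY']$. We use matrix notation in an orthonormal basis of this space.

Give each regular source the window $J_m=\{t-L_m,\dots,t-1\}$. For $i\in J_m$, define
$$Z_{m,i}=\begin{cases}X_{m,i}-a_m^{\,i-\alpha_m}X_{m,\alpha_m},&m\text{ anchored},\\ X_{m,i},&m\text{ unanchored},\end{cases}$$
where $\alpha_m$ is the unique anchor time in $J_m$. If $m$ has exactly one probe in $J_m$, at time $i$, then the buffer determines $Z_{m,i}$. Set
$$\Omega=\bar\kappa\sum_{m\text{ regular}}\ \sum_{\text{probe slots }i\in J_m}Z_{m,i}Z_{m,i}^\top. \tag{6}$$

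**Lemma 4.** *Let $m$ be regular and let $i,j\in J_m$. Let $Y$ be either $Z_{m,i}$ or $X_{m,i}-a_m^{i-j}X_{m,j}$. Then, for every $\theta\in(0,1]$,*
$$Y^\top(I+\theta^4\Omega)^{-1}Y\le\frac{p_m}{160\,\bar\kappa\,\theta^3}.$$

*Proof.* See Appendix D. ∎

**Theorem 2.** *Let $C=4+(984\,C_1)^2$. Under Assumption 1, for all $1\le N<M$ and $\eta\in(0,1]$, Algorithm 1 stores at most the two latest packets of each source and satisfies $\mathbb EK(t)\le\eta M/4$. For every $t\ge\max_mL_m$,*
$$\mathbb E\|X_t-\hat X_t\|^2\le\frac C\eta\,V_\infty .$$

*Proof.* See Appendix E. ∎

With $\eta=1$, Theorem 2 shows that two packets per source are order-optimal on every instance. By Theorem 1(a), one packet per source is not. Smaller values of $\eta$ give the intermediate budgets.

**Corollary 1.** *For $N=1$ and all $B\ge0$,*
$$\frac1{11}\max\Big\{1,\frac M{B+1}\Big\}\le R(B)\le2C\max\Big\{1,\frac M{B+1}\Big\}.$$

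*Proof.* The lower bound follows from Theorem 1(b) and $R(B)\ge1$. For $B\ge1$, apply Theorem 2 with $\eta=\min\{1,B/M\}$. For $B<1$, use $R(B)\le R(0)\le M$. ∎

## VI. Conclusion and Future Work

For Gauss–Markov sources satisfying Assumption 1, a predictor restricted to the latest packets can lose a factor of order $M/N$. One more packet per source, with a suitably randomized schedule, reduces the loss to an absolute constant.

We have not determined the best constant, or the full tradeoff when $N$ grows with $M$. Unreliable channels, unknown parameters, and the general losses and processes of [1] also remain open.

## References

[1] M. K. C. Shisher, V. Tripathi, M. Chiang, and C. G. Brinton, "AoI-based scheduling of correlated sources for timely inference," *IEEE Trans. Netw.*, vol. 34, 2026; arXiv:2509.01926.

[2] R. V. Ramakanth, V. Tripathi, and E. Modiano, "Monitoring correlated sources: AoI-based scheduling is nearly optimal," *IEEE Trans. Mobile Comput.*, vol. 24, no. 2, 2025.

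[3] A. Li, E. Uysal, and M. Skoglund, "Remote fusion estimation of correlated Wiener processes: Age versus memory," arXiv:2612.44280.

[4] A. Li and E. Uysal, "Optimal sampling and scheduling for remote fusion estimation of correlated Wiener processes," arXiv:2510.22288.

[5] S. Chakraborty and Y. Sun, "Timely remote estimation with memory at the receiver," *Asilomar Conf.*, 2024; arXiv:2501.02099.

[6] B. Sinopoli et al., "Kalman filtering with intermittent observations," *IEEE Trans. Autom. Control*, vol. 49, no. 9, 2004.

[7] Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber, "Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations," *Comm. Pure Appl. Math.*, 2025.

[8] M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney, "Precise expressions for random projections: Low-rank approximation and randomized Newton," arXiv:2006.10653.

[9] A. El Alaoui and M. W. Mahoney, "Fast randomized kernel ridge regression with statistical guarantees," *NeurIPS*, 2015.

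[10] M. B. Cohen, C. Musco, and J. Pachocki, "Online row sampling," *APPROX/RANDOM*, 2016.

[11] B. Bollobás and F. R. K. Chung, "The diameter of a cycle plus a random matching," *SIAM J. Discrete Math.*, 1988.

[12] R. Holte, A. Mok, L. Rosier, I. Tulchinsky, and D. Varvel, "The pinwheel: A real-time scheduling problem," *HICSS*, 1989.

## Appendix A: Proof of Theorem 1

In Example 1, write $a=\sqrt{1-\epsilon^2}$ and $X_{m,t}=X^0_t+O_{m,t}$. Here $X^0,O_1,\dots,O_M$ are independent stationary autoregressive processes with coefficient $a$. The innovations $U_t$ of $X^0$ have variance one, and those of $O_m$ have variance $\epsilon$.

Below, $o(1)$ refers to $\epsilon\to0$ and is uniform in the time and the buffer contents. We ignore finitely many initial slots.

**The full-history cost tends to $M$.** Run round robin on one channel, and fix an integer $n$. If source $m$ is sent at time $s$ and source $m+1$ at time $s+1$, the receiver knows
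$$X_{m+1,s+1}-aX_{m,s}=U_{s+1}+O_{m+1,s+1}-aO_{m,s}.$$
For $t-s\le(n+1)M$, this equals $U_{s+1}+O_{m+1,t}-O_{m,t}$ up to mean-square error $o(1)$. Averaging over $n$ rounds estimates $O_{m+1,t}-O_{m,t}$ with mean-square error $1/n+o(1)$.

If $m'$ was sent at time $t-1$, then
$$X_{m,t}=aX_{m',t-1}+W_{m',t}+(O_{m,t}-O_{m',t}).$$
Hence $V_\infty\le M(1+M/\sqrt n)^2+o(1)$. Since $n$ is arbitrary, (2) gives $V_\infty\to M$.

**A bound for a fixed buffer.** Let $\delta_m$ be the age of the latest packet of $m$, with $\delta_m=\infty$ if there is none. The private innovations after that packet are independent of the buffer. They contribute error $(1-a^{2\delta_m})/\epsilon$.

If this is at least $\epsilon^{-1/2}$ for some $m$, then all the bounds below on the total error hold for small $\epsilon$. We may therefore assume that $a^{2\delta_m}\ge1-\sqrt\epsilon$ for every $m$.

Put $Y_m=\sum_{\ell=0}^{\delta_m-1}a^\ell U_{t-\ell}$. Let $\mathcal R$ be a subspace of the span of at most $D$ of the variables $U_s$. Suppose that $\mathcal R$ is orthogonal to every difference $X_{n,s}-a^{s-s'}X_{n,s'}$ of two stored packets of one source. We claim that
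$$\text{error of source }m\ \ge\ \frac{\|\operatorname{proj}_{\mathcal R}Y_m\|^2}{1+MD\epsilon}. \tag{7}$$

Let $o_n$ be the time of the oldest stored packet of source $n$. For $r_0\in\mathcal R$, set
$$r=r_0-\epsilon\sum_n\langle r_0,X_{n,o_n}\rangle\,O_{n,o_n}.$$
Then $r$ is orthogonal to the oldest packets and to all the differences, and hence to the whole buffer. Also,
$$\|r\|^2\le(1+MD\epsilon)\|r_0\|^2,\qquad 
\langle r,X_{m,t}\rangle=\langle r,X_{m,t}-a^{\delta_m}X_{m,t-\delta_m}\rangle=\langle r_0,Y_m\rangle .$$
The error is the squared distance from $X_{m,t}$ to the span of the buffer, so it is at least $\langle r,X_{m,t}\rangle^2/\|r\|^2$. Optimizing over $r_0$ proves (7).

**Part (a).** Write $\rho=\frac1M\sum_j\lceil j/N\rceil$. Take $\mathcal R=\operatorname{span}\{U_{t-M+1},\dots,U_t\}$. When $K(t)=0$, (7) bounds the total error below by $(1-o(1))\sum_m\min\{\delta_m,M\}$. The $j$-th smallest age is at least $\lceil j/N\rceil$, so this is at least $(1-o(1))M\rho$. With budget $B=0$, the expected fraction of slots with $K(t)>0$ tends to zero. Thus $R(0)\ge\rho$.

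Conversely, on any instance, serve the sources cyclically, $N$ per slot, from a uniformly random starting point. Each source then has expected age $\rho$. Predicting it from its own latest packet gives error at most $Q_{mm}\delta_m$. Hence $V_0\le\rho\operatorname{tr}Q\le\rho V_\infty$.

**Part (b).** Since $N=1$, we can order the sources so that $\delta_1<\dots<\delta_M$. Let $r_j=U_{t-\delta_j+1}$. The matrix $(\langle Y_m,r_j\rangle)_{m,j}$ equals $\mathsf T\operatorname{diag}(a^{\delta_j-1})$, where $\mathsf T$ is the lower triangular all-ones matrix. The singular values of $\mathsf T$ are
$$\Big(2\sin\frac{(2i-1)\pi}{4M+2}\Big)^{-1}\ge\frac M{\pi i},\qquad i=1,\dots,M.$$

The stored differences span a space of dimension at most $K=K(t)$. We can therefore take $\mathcal R$ of codimension at most $K$ in $\operatorname{span}\{r_j\}$. By (7) and the Eckart–Young theorem, the total error is at least
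$$(1-o(1))\sum_{i=K+1}^M\frac{M^2}{\pi^2i^2}\ge(1-o(1))\frac{M^2}{\pi^2}\Big(\frac1{K+1}-\frac1{M+1}\Big).$$
The right side is convex and decreasing in $K$. Averaging over time and over the policy's randomness gives $M/(B+1)\le\pi^2R(B)+1\le11R(B)$.

**Part (c).** Consider the source $m$ of age $d+1$, where $1\le d\le M-1$. Let $b$ be the $M$-periodic function with $b(t-1)=1$ and $b(t-1-d)=0$, interpolated linearly between these points and their translates. Put
$$r_0=\sum_{s=t-kM+1}^{t-1}a^{s-t}\big(b(s)-b(s-1)\big)U_s .$$
Its inner product with a stored difference at times $s,s'$ is $a^{s-t}(b(s)-b(s'))$. This vanishes because $M$ divides $s-s'$. Moreover,
$$\langle r_0,Y_m\rangle=1,\qquad \|r_0\|^2\le(1+o(1))\,k\Big(\frac1d+\frac1{M-d}\Big).$$
By (7), this source has error at least $(1-o(1))\,d(M-d)/(kM)$. Summing over $d$ gives $(1-o(1))(M^2-1)/(6k)$. Dividing by $V_\infty\to M$ completes the proof. ∎

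## Appendix B: Proof of Lemma 1

Write $S=[M]$ and $\phi(x)=x/(1+x)$.

**Part (a).** Since $S[\nu]\subseteq S[2\nu]$,
$$\Psi_{\kappa/4}\le\frac12\sum_\nu2\nu\log\det\Big(I+\frac\kappa{(2\nu)^2}Q_{S[2\nu]}\Big)=\frac12\Psi_\kappa .$$

The set $S(\nu)$ is empty unless $\nu\le1$. For such $\nu$, put $c=1-\nu$ and $\varrho(a)=(a-c)/(1-ca)$. The identity
$$\frac1{1-aa'}=\frac{1-c^2}{(1-ca)(1-ca')}\sum_{\ell\ge0}\varrho(a)^\ell\varrho(a')^\ell$$
gives $\Sigma_{S(\nu)}=\sum_\ell D_\ell Q_{S(\nu)}D_\ell$, where
$$D_\ell=\operatorname{diag}\Big(\frac{\sqrt{1-c^2}\,\varrho(a_m)^\ell}{1-ca_m}\Big)_{m\in S(\nu)}.$$
On $S(\nu)$ we have $1-ca_m\ge\nu$ and $0\le\varrho(a_m)\le\frac12$. Hence $\|D_\ell\|^2\le2\cdot4^{-\ell}/\nu$. The function $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices, so
$$\Xi_\kappa\le\sum_{\ell\ge0}\Psi_{\kappa4^{-\ell}}\le2\Psi_\kappa .$$

**Part (b).** Fix a schedule and a horizon $T$. Give the receiver $X_0$ and all packets sent in slots $1,\dots,T$. Let $\Gamma$ be the covariance of $(X_1,\dots,X_T)$ given $X_0$.

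The packets reduce $\Gamma$ by a matrix of rank at most $NT$. The total error is therefore at least the sum of all but the $NT$ largest eigenvalues of $\Gamma$. Since $\phi(x)\le\min\{1,x\}$,
$$\kappa\sum_{t=1}^T\mathbb E\|X_t-\hat X_t\|^2+NT\ge\operatorname{tr}\phi(\kappa\Gamma)=\operatorname{tr}\big[\kappa(\kappa I+\Gamma^{-1})^{-1}\big].$$

The matrix $\Gamma^{-1}$ represents the quadratic form $\sum_{t=1}^T(x_t-Ax_{t-1})^\top Q^{-1}(x_t-Ax_{t-1})$ with $x_0=0$. Setting $x_0=x_T$ instead is a perturbation of rank at most $2M$, so it changes the last trace by at most $2M$.

The new matrix is block circulant. Its Fourier blocks are $E_\omega^*Q^{-1}E_\omega$, where $E_\omega=I-e^{-\mathrm i\omega}A$. Dividing by $T$ and letting $T\to\infty$ gives
$$\kappa V_\infty+N\ge\frac1{2\pi}\int_{-\pi}^\pi\operatorname{tr}\phi\big(\kappa E_\omega^{-1}QE_\omega^{-*}\big)\,d\omega .$$

Let $\nu\le1$ and $\nu/2<|\omega|\le\nu$. For $m\in S[\nu]$,
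$$|1-a_me^{-\mathrm i\omega}|^2\le(1-a_m)^2+\omega^2\le2\nu^2 .$$
Put $g_\nu=\operatorname{tr}\phi(\kappa\nu^{-2}Q_{S[\nu]})$. By eigenvalue interlacing and $\phi(x/2)\ge\phi(x)/2$, the integrand is at least $g_\nu/2$ on this band, which has length $\nu$. Thus
$$\sum_{\nu\le1}\nu g_\nu\le4\pi(\kappa V_\infty+N).$$
The remaining terms satisfy $\sum_{\nu\ge2}\nu g_\nu\le\kappa\operatorname{tr}Q\le\kappa V_\infty$.

Finally, $\log(1+x)-\log(1+x/4)\le3\phi(x)$. With part (a), this gives
$$\tfrac12\Psi_\kappa\le\Psi_\kappa-\Psi_{\kappa/4}\le3(4\pi+1)(\kappa V_\infty+N).$$
The claim follows because $6(4\pi+1)<82$. ∎

## Appendix C: Proof of Lemma 3

We switch the sources on gradually and derive a differential inequality for the expected projection.

**Step 1: Thinning.** Give the sources independent marks $\beta_m\sim\text{Bernoulli}(\tau)$, where $\tau=\theta/2$ and $\theta\in[0,1]$. Define $P$ like $\Pi$, using only the contributions of sources with $\beta_m=1$. Then $\Pi\preceq P$.

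Let $P_m$ be the value of $P$ with $\beta_m$ set to zero, and let $P_m-D_m$ be its value with $\beta_m$ set to one. Then
$$P=P_m-\beta_mD_m,\qquad 0\preceq D_m\preceq P_m,$$
and neither $P_m$ nor $D_m$ depends on $\beta_m$.

Let $\mathcal A_{m,c}$ be the event that $c$ is the only cell labelled $m$. On this event, with $z=z_{m,c}$,
$$D_m=\frac{P_mzz^\top P_m}{z^\top P_mz}.$$
Outside $\bigcup_c\mathcal A_{m,c}$ we have $D_m=0$. Quotients of the form $0/0$ are read as zero.

Put $F(\theta)=\mathbb EP$. This matrix is polynomial in $\theta$. It is positive definite, because with positive probability no source is marked. Also,
$$F(0)=I,\qquad F'=-\tfrac12\sum_m\mathbb ED_m .$$

A superscript $c$ denotes the value of a quantity after cell $c$ is made blank. Cell $c$ is blank with probability at least $3/4$, and $\beta_m=0$ with probability at least $1/2$. Therefore
$$\mathbb ED_m^c\preceq\tfrac43\mathbb ED_m,\qquad F_{m,c}:=\mathbb EP_m^c\preceq\tfrac83F. \tag{8}$$
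The projection $P_m$ does not distinguish the label $m$ from a blank. In particular, $P_m=P_m^c$ on $\{\omega_c=m\}$.

Fix a vector $u$, and define
$$d_{m,c}=\mathbb E[\mathbf 1_{\mathcal A_{m,c}}u^\top D_mu],\qquad d_m=\sum_cd_{m,c},\qquad d=\sum_md_m=-2u^\top F'u .$$

**Step 2: The gain from one cell.** Condition on the marks and on the labels outside $c$, with the label $m$ and the blank identified. This determines $P_m^c$. The conditional probability of $\mathcal A_{m,c}$ is at least
$$p_{m,c}\Big(1-\tfrac43\sum_{c'}p_{m,c'}\Big)\ge\tfrac23p_{m,c}.$$
With $z=z_{m,c}$, the Cauchy–Schwarz inequality and (8) give
$$d_{m,c}\ge\frac23p_{m,c}\frac{(u^\top F_{m,c}z)^2}{z^\top F_{m,c}z}\ge\frac14p_{m,c}\frac{(u^\top F_{m,c}z)^2}{z^\top Fz}. \tag{9}$$

**Step 3: Replacing $F_{m,c}$ by $F$.** We have $P^c-P_m^c=-\beta_mD_m^c$. On $\{\omega_c=n\}$ we also have $P-P^c=\beta_n(D_n^c-D_n)$. Hence $F-F_{m,c}=-H_1-H_2+H_3$, where
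$$H_1=\tau\,\mathbb ED_m^c,\qquad H_2=\tau\sum_n\mathbb E[\mathbf 1_{\omega_c=n}D_n],\qquad H_3=\tau\sum_np_{n,c}\,\mathbb ED_n^c$$
are positive semidefinite. Let $H_{m,c}=H_1+H_2+H_3$.

We have $H_1\preceq\tau F_{m,c}$, and each of $H_2,H_3$ is at most $\tau\sum_np_{n,c}F_{n,c}$. By (8), $H_{m,c}\preceq2F$. Cauchy–Schwarz now gives
$$\big(u^\top(F-F_{m,c})z\big)^2\le2\,(u^\top H_{m,c}u)(z^\top Fz). \tag{10}$$

The first bound in (8) gives
$$u^\top H_{m,c}u\le\tfrac23d_m+\tfrac12\sum_nd_{n,c}+\tfrac23\sum_np_{n,c}d_n .$$
Using the row and column sums,
$$\sum_{m,c}p_{m,c}\,u^\top H_{m,c}u\le\Big(\frac16+\frac18+\frac1{24}\Big)d=\frac d3. \tag{11}$$
Combining (9)–(11) with $(x+y)^2\le2x^2+2y^2$, we obtain
$$\sum_{m,c}p_{m,c}\frac{(u^\top Fz_{m,c})^2}{z_{m,c}^\top Fz_{m,c}}\le8d+\frac43d\le-20\,u^\top F'u .$$
Since $u$ is arbitrary,
$$(F^{-1})'\succeq\frac1{20}\sum_{m,c}p_{m,c}\frac{z_{m,c}z_{m,c}^\top}{z_{m,c}^\top Fz_{m,c}}. \tag{12}$$

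**Step 4: Comparison.** Let $G(\theta)=(I+\theta^4\Omega)^{-1}$, so that $G(0)=F(0)$. Suppose that $F\preceq2G$ on $[0,\theta_0]$. Then (5) and (12) give $(F^{-1})'\succeq4\theta^3\Omega$ on this interval. Integration shows that $F\preceq G$ there. If $\theta_0<1$, continuity extends $F\preceq2G$ to a longer interval. It follows that $F(1)\preceq(I+\Omega)^{-1}$.

The first claim now follows from $\Pi\preceq P$. On $\{\omega_c=m\}$ we have $\Pi\preceq P_m^c$, and $P_m^c$ is independent of $\omega_c$. The second claim therefore follows from (8). ∎

## Appendix D: Proof of Lemma 4

Write $\kappa=\bar\kappa\theta^4$, $\nu=\nu_m$, $L=1/\nu$, and $S=S^\nu$. Relabel $J_m$ as $\{1,\dots,L\}$. For $H\succ0$ indexed by $S$,
$$[(H^{-1}+I)^{-1}]_{mm}\le-\log[(I+H)^{-1}]_{mm}=\log\frac{\det(I+H)}{\det(I+H_{S\setminus\{m\}})}. \tag{13}$$
The same holds for any index set containing $m$. Define
$$\sigma=\kappa^{-1}\big[(\Psi_\kappa+\Xi_\kappa)(S)-(\Psi_\kappa+\Xi_\kappa)(S\setminus\{m\})\big].$$
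By the equality in (13), the bracket is nondecreasing in $\kappa$. Choose $\ell\geq 0$ with $2^{-\ell-1}<\theta\le2^{-\ell}$. The $\ell$-th term in Definition 1 gives $\kappa\sigma\le2^{-\ell}p_m/C_1$. Hence
$$\sigma\le\frac{2p_m}{C_1\bar\kappa\theta^3}. \tag{14}$$

For a vector $r$, put $\mathcal E=r^\top(I+\theta^4\Omega)r$. The quantity to be bounded equals $\sup_{r\neq 0}\langle Y,r\rangle^2/\mathcal E$. Since $2\cdot104^2/C_1<1/160$, by (14) it suffices to prove
$$|\langle Y,r\rangle|\le104\sqrt{\sigma\mathcal E}. \tag{15}$$

**Step 1: The energy in the window.** By Lemma 2, the window of every source in $S$ contains $J_m$. Define
$$\xi_i=(\langle Z_{n,i},r\rangle)_{n\in S}\quad(1\le i\le L),\qquad v_i=(\langle W_{n,i},r\rangle)_{n\in S}\quad(2\le i\le L).$$
Equation (1) and Bessel's inequality give
$$\xi_i=A_S\xi_{i-1}+v_i,\qquad\sum_{i=2}^Lv_i^\top Q_S^{-1}v_i\le\|r\|^2 .$$
We claim that
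$$\|r\|^2+\kappa\sum_{i=1}^L\|\xi_i\|^2\le5\mathcal E. \tag{16}$$

For $N\ge2$, this is immediate from (6). For $N=1$, the $\nu=1$ term of $\Psi_{\bar\kappa}$ and (3) give $\log\det(I+\bar\kappa Q)\le\log2$. Thus $\kappa\|v_i\|^2\le v_i^\top Q_S^{-1}v_i$.

Split the window into consecutive pairs. Each pair contains one probe slot $i$ and one other slot $i'$. Since $\frac34I\preceq A_S\preceq I$,
$$\|\xi_{i'}\|^2\le4\|\xi_i\|^2+4\|v_{\max\{i,i'\}}\|^2 .$$
Summing over the pairs proves (16).

**Step 2: Reduction to a random walk.** Let $b_i=\xi_i+(I-A_S)\sum_{j<i}\xi_j$. Then $b_i-b_{i-1}=v_i$. Since $\|I-A_S\|\le1/L$, we have $\sum_i\|b_i\|^2\le4\sum_i\|\xi_i\|^2$.

Expand $b$ in the orthonormal cosine basis, with vector coefficients $\hat b_\ell$. The nonconstant basis functions are $\sqrt{2/L}\cos(\pi\ell(i-\frac12)/L)$ for $1\le\ell<L$. They are eigenvectors of the path Laplacian, with eigenvalues $4\sin^2(\pi\ell/2L)\ge(\ell/L)^2$. Put $\Lambda_\ell=(\ell/L)^2Q_S^{-1}+\kappa I$. Then (16) gives
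$$\sum_{\ell=1}^{L-1}\hat b_\ell^\top\Lambda_\ell\hat b_\ell\le20\mathcal E .$$
The constant component cancels in differences. By Cauchy–Schwarz,
$$(b_{m,i}-b_{m,j})^2\le20\mathcal E\cdot\frac8L\sum_{\ell=1}^{L-1}[\Lambda_\ell^{-1}]_{mm}.$$

Group the indices by $\mu\le\ell/L<2\mu$, where $\mu\in\{\nu,2\nu,\dots,\frac12\}$. Each group has $\mu L$ terms, and $S[\mu]=S$. Applying (13) with $H=\kappa Q_S/\mu^2$ to each group yields
$$(b_{m,i}-b_{m,j})^2\le160\,\sigma\mathcal E. \tag{17}$$

**Step 3: Increments.** For $j<i$,
$$\xi_{m,i}-a_m^{i-j}\xi_{m,j}=\sum_{s=j+1}^ia_m^{i-s}v_{m,s}.$$
The coefficients are nonnegative and nondecreasing in $s$, and the last one equals one. By summation by parts, the right side is a convex combination of the numbers $b_{m,i}-b_{m,s}$ with $j\le s<i$.

Exchanging $i$ and $j$ costs a factor of at most $a_m^{-(L-1)}\le e$. So (17) gives, for all $i$ and $j$,
$$|\xi_{m,i}-a_m^{i-j}\xi_{m,j}|\le35\sqrt{\sigma\mathcal E}. \tag{18}$$
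Since $Z_{m,i}-a_m^{i-j}Z_{m,j}=X_{m,i}-a_m^{i-j}X_{m,j}$, this proves (15) for increments. It also covers $Y=Z_{m,i}$ when $m$ is anchored.

**Step 4: Levels.** Suppose that $m$ is unanchored. Then $m\in S(\nu)$, and all sources in $S(\nu)$ are unanchored. Let $\bar\xi$ be the restriction of $\frac1L\sum_j\xi_j$ to $S(\nu)$.

Stationarity, Bessel's inequality, and convexity give $\bar\xi^\top\Sigma_{S(\nu)}^{-1}\bar\xi\le\|r\|^2$. Also $L\|\bar\xi\|^2\le\sum_j\|\xi_j\|^2$. By (16),
$$\bar\xi^\top\Big(\Sigma_{S(\nu)}^{-1}+\frac\kappa{2\nu}I\Big)\bar\xi\le5\mathcal E .$$
Cauchy–Schwarz and (13), with $H=\kappa\Sigma_{S(\nu)}/(2\nu)$, give $\bar\xi_m^2\le10\sigma\mathcal E$.

Put $\bar a=\frac1L\sum_ja_m^{j-i}$, which is at least $1/e$. Averaging (18) gives $|\bar\xi_m-\bar a\,\xi_{m,i}|\le35\sqrt{\sigma\mathcal E}$. Therefore
$$|\xi_{m,i}|\le e(35+\sqrt{10})\sqrt{\sigma\mathcal E}\le104\sqrt{\sigma\mathcal E},$$
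which is (15). ∎

## Appendix E: Proof of Theorem 2

The storage claims follow from Step 7 of Algorithm 1 and Lemma 2. Fix $t\ge\max_mL_m$.

**Sources that are not regular.** Such a source either has $1-a_m>1/4$ or transmits every two slots. In both cases its error is at most $4Q_{mm}$.

**Regular sources.** Apply Lemma 3 with one cell for each probe channel in each probe slot before $t$. Write $i(c)$ for the slot of cell $c$. Label $c$ by $m$ if it selects $m$ and $i(c)\in J_m$, and leave it blank otherwise. For $i(c)\in J_m$, set
$$z_{m,c}=Z_{m,i(c)},\qquad p_{m,c}=p_m/N',\qquad w_{m,c}=\bar\kappa/N' .$$
For other pairs, set all three to zero.

The row sums are at most $p_mL_m\le1/4$, and the column sums are at most $1/8$. The matrix $\Omega$ is the one in (6), so Lemma 4 verifies (5). Every contributed vector is a linear combination of stored packets. Given the schedule, the error in estimating any $Y$ from the buffer is therefore at most $Y^\top\Pi Y$.

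If $m$ is unanchored, then $X_{m,t-1}=Z_{m,t-1}$. Lemma 3 and Lemma 4 with $\theta=1$ bound the expected error of this variable by $p_m/(160\bar\kappa)$.

If $m$ is anchored, put $Y_j=X_{m,t-1}-a_m^{t-1-j}X_{m,j}$. The latest packet of $m$ is either its anchor or a probe in $J_m$. The error in estimating $X_{m,t-1}$ is thus at most
$$Y_{\alpha_m}^\top\Pi Y_{\alpha_m}+\sum_{c:\,i(c)\in J_m}\mathbf 1_{\omega_c=m}\,Y_{i(c)}^\top\Pi Y_{i(c)} .$$
By the same two lemmas, its expectation is at most
$$\Big(1+\frac14\cdot\frac83\Big)\frac{p_m}{160\bar\kappa}=\frac{p_m}{96\bar\kappa}.$$

Predicting one further step adds at most $Q_{mm}$. Summing over all sources and using Lemma 2,
$$\mathbb E\|X_t-\hat X_t\|^2\le4\operatorname{tr}Q+\frac{\eta N}{48^2\,\bar\kappa}. \tag{19}$$

**Comparison with the optimum.** Choose the positive integer $j$ with
$$164\le\frac{2^j\eta}{144C_1}<328 .$$
Lemma 1(a) and (3) give $\Psi_{4^j\bar\kappa}\ge2^j\Psi_{\bar\kappa}\ge164N$. Lemma 1(b) then gives $4^j\bar\kappa V_\infty\ge N$. Substituting this and (2) into (19),
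$$\mathbb E\|X_t-\hat X_t\|^2\le\Big(4+\frac{\eta4^j}{48^2}\Big)V_\infty\le\Big(4+\frac{(984C_1)^2}{\eta}\Big)V_\infty\le\frac C\eta V_\infty . \qquad ∎$$
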